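\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{ther}{Theorem}
\newtheorem{deft}{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Quantization Goodness\\ of Polar Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Liu, Lyu, Ling and Bai that the normalized second moments of polar lattices designed for lossy compression tend to $\frac{1}{2\pi e}$. By the chain rule, Gaussian noise is almost uniform modulo such a lattice. Since no point is farther from the lattice than from the origin, the noise variance then bounds the second moment. No source or encoder is analyzed. For the freezing threshold $1-2^{-N^\beta}$ with any fixed $0<\beta<\frac12$, we obtain a slightly sharper form of their upper bound for all large dimensions $N$. We also recover their rate of convergence, under the same trade-off between $\beta$ and the scaling factor of polar codes.
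\end{abstract}

\section{Introduction}
Lattices are a natural source of structured vector quantizers. Under quadratic distortion, the quality of a lattice quantizer is measured by its Normalized Second Moment (NSM), which is never below $\frac{1}{2\pi e}$. Lattices whose NSMs approach this value are called quantization-good. They allow entropy coded dithered quantization to reach the Gaussian rate-distortion function, and they provide the full shaping gain on the Gaussian channel \cite{ZF96,ZamirBook}.

The existence of such lattices follows from the covering results of Rogers \cite{Rogers,ZF96}. It can also be shown by averaging over Construction A lattices \cite{ELZ05} or their low-density versions \cite{VK}, and sharp bounds for random lattices are given in \cite{Ord}. Polar lattices \cite{LYLW} are an explicit alternative. With Gaussian shaping, they achieve the rate-distortion bound of a Gaussian source \cite{LSL}.

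Liu, Lyu, Ling and Bai \cite[Thm.~4]{LLLB} showed that the underlying polar lattice $\Lambda_Q$ is itself quantization-good. They replace the Gaussian test channel with a discrete one and compare a randomized successive cancellation encoder with that channel. They then estimate the mean and the variance of the distortion from moments of discrete Gaussians, and pass to the second moment of the lattice by a high-resolution approximation. The later proof for chained polar lattices \cite{Simul} follows the same steps.

The purpose of this work is to show that none of these steps is needed. Let $d(x)$ be the distance from $x\in\R^N$ to $\Lambda_Q$. The second moment of $\Lambda_Q$ is the mean of $d^2/N$ under the uniform distribution modulo $\Lambda_Q$. If a Gaussian vector $X$ of variance $\sigma^2$ per dimension is almost uniform modulo $\Lambda_Q$, this mean is almost equal to
\begin{equation}\label{eq:idea}
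\tfrac1N\E\big[d(X)^2\big]\le\tfrac1N\E\big[\|X\|^2\big]=\sigma^2 .
\end{equation}
In the polar basis, $X \bmod \Lambda_Q$ consists of the fractional part of $X$ and of its binary digits at the frozen positions. These digits are almost uniform by the very definition of the frozen sets. A volume count finishes the proof. The bound of \cite{LLLB} also contains a factor $\frac{N}{N+2}$. We obtain a smaller factor by applying \eqref{eq:idea} to a signed combination of three Gaussian densities.

Several ingredients are known. Liu, Yan and Ling \cite{LYL} proved that Gaussian noise is almost uniform modulo their secrecy-good polar lattices, building on \cite{MV}. Our Lemma~\ref{lem:flat} is that fact for $\Lambda_Q$. Flatness in total variation and in divergence, and its monotonicity in the variance, were studied by Luzzi, Ling and Bloch \cite{LLB}. Tian \cite{Tian} recently used this flatness to bound the distortion of a posterior-sampling lattice encoder, and noted that the lattices of \cite{LYL} can be used. The near-Gaussian error of polar quantizers is exploited in \cite{LWQ}. The use of periodic Gaussians to bound distances to a lattice goes back at least to \cite{Ban}. Our contribution is the direct route from flatness to the NSM of $\Lambda_Q$, including the three-Gaussian argument. All the lemmas are proved in full. From polar coding we quote only the facts about binary channels listed in Sect.~\ref{sec:polar}.

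Sect.~II fixes the definitions. Sect.~III describes $\Lambda_Q$ and bounds its second moment. Sect.~IV computes its volume and states the main theorem, and Sect.~V concludes. The proofs are in the Appendix.

\emph{Notation:} Vectors are rows, and $[N]=\{1,\dots,N\}$. Superscripts index coordinates and subscripts index levels, so that $B_\ell^{1:i}=(B_\ell^1,\dots,B_\ell^i)$, $B_\ell=B_\ell^{1:N}$ and $B_{1:\ell}=(B_1,\dots,B_\ell)$. The logarithm $\log$ is binary. We write $h_2$ for the binary entropy function and $h_2^{-1}$ for its inverse with values in $[0,\frac12]$.

\section{Preliminaries of Polar Lattices}

\subsection{Polar Codes}\label{sec:polar}
Let $W$ be a binary-input memoryless symmetric channel (BMSC) with capacity $C(W)$ and Bhattacharyya parameter $Z(W)=\int\sqrt{W(y|0)W(y|1)}\,dy$. Let $N=2^m$ and $G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$. Take $U$ uniform in $\{0,1\}^N$ and send $UG_N \bmod 2$ through $N$ copies of $W$. The subchannel $W^{(i)}$ has input $U^i$, and its output consists of $U^{1:i-1}$ and the $N$ channel outputs.

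A uniformly chosen subchannel is obtained from $W$ by $m$ independent steps. Each step is $W\mapsto W^-$ or $W\mapsto W^+$ with equal probability, where $W^-$ and $W^+$ are the two subchannels for $N=2$. Let $Z_m$ and $C_m$ be the Bhattacharyya parameter and the capacity after $m$ steps. The following relations are standard \cite{Arikan}, \cite[Sect.~II]{MHU}. With $Z=Z(W)$,
\begin{gather}
1-Z\le C(W)\le\sqrt{1-Z^2},\qquad \E[C_m]=C(W),\label{eq:CZ}\\
Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le 2Z.\label{eq:rec}
\end{gather}

\begin{deft}\label{def:mu}
A number $\mu\ge3$ is a scaling factor of polar codes if there is a constant $c$ such that, for all BMSCs and all $m\ge0$,
\begin{equation}\label{eq:mu}
\E[Z_m(1-Z_m)]\le c\,2^{-m/\mu}.
\end{equation}
\end{deft}

Mondelli, Hassani and Urbanke proved \eqref{eq:mu} for some $\mu$ strictly below $4.714$ \cite[Lem.~6 and the proofs of Thms.~1 and~2]{MHU}. The improved estimate $4.63$ is reported in \cite{WLVG}. The condition $\mu\ge3$ is harmless, as the scaling exponent is at least $3.579$ \cite{HAU}.

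The usual formulation in terms of the gap to capacity, taken uniformly over BMSCs, implies \eqref{eq:mu}. Indeed, suppose that $N(C(W)-g)$ subchannels have Bhattacharyya parameters summing to at most $1$. By \eqref{eq:CZ}, the capacities of the others sum to at most $Ng+1$, and so $\E[Z_m(1-Z_m)]\le g+2/N$.

\subsection{Lattice Codes and Polar Lattices}
Let $L\subset\R^N$ be a full-rank lattice with Voronoi region $\mathcal V(L)$ of volume $V(L)$. Its second moment and its NSM are
\[
D(L)=\frac{1}{NV(L)}\int_{\mathcal V(L)}\|x\|^2dx,\qquad G(L)=\frac{D(L)}{V(L)^{2/N}}.
\]
The uniform distribution on $\mathcal V(L)$ has entropy $\log V(L)$, which is at most the Gaussian entropy $\frac N2\log(2\pi eD(L))$. Hence $G(L)\ge\frac1{2\pi e}$.

\begin{deft}
A sequence of lattices of growing dimension is quantization-good if their NSMs tend to $\frac1{2\pi e}$.
\end{deft}

We use the partition chain $\Lambda_\ell=2^\ell\eta\Z$, $0\le\ell\le r$, with top lattice $\Lambda=\Lambda_0$ and bottom lattice $\Lambda'=\Lambda_r$. Let $\cI_1\subseteq\dots\subseteq\cI_r\subseteq[N]$ be information sets, with frozen sets $\cF_\ell=[N]\setminus\cI_\ell$. Regard the rows $\mathbf g_i$ of $G_N$ as integer vectors. The polar lattice given by Construction D is the set of vectors
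\[
\eta\sum_{\ell=1}^r2^{\ell-1}\sum_{i\in\cI_\ell}u_\ell^i\,\mathbf g_i+2^r\eta\,\mathbf z,\qquad u_\ell^i\in\{0,1\},\ \mathbf z\in\Z^N.
\]
By nesting, each index $i$ is frozen exactly at the levels $1,\dots,k_i$, for some $0\le k_i\le r$. Moreover $\Z^NG_N=\Z^N$, because $G_N$ is triangular with unit diagonal. The polar lattice is therefore
\begin{equation}\label{eq:diag}
\eta\,\big(2^{k_1}\Z\times\dots\times2^{k_N}\Z\big)\,G_N .
\end{equation}

\subsection{Aliased Gaussian Distribution and Flatness}
Let $f_\sigma$ be the centered Gaussian density with variance $\sigma^2$ per dimension, and let $h(\sigma^2)=\frac12\log(2\pi e\sigma^2)$. If $X\sim f_\sigma$, then $X\bmod L$ has density $f_{\sigma,L}(x)=\sum_{\lambda\in L}f_\sigma(x-\lambda)$ on $\R^N/L$. We denote its differential entropy by $h(L,\sigma^2)$. Its divergence from the uniform distribution is
\[
C(L,\sigma^2)=\log V(L)-h(L,\sigma^2)\ge0,
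\]
which is also the capacity of the mod-$L$ channel \cite{FTC}. By Pinsker's inequality, the total variation (TV) distance between the two distributions is at most $\sqrt{C(L,\sigma^2)}$. In one dimension, Poisson summation gives the familiar bound on the flatness factor \cite{LLBS}:
\begin{equation}\label{eq:poisson}
|\eta f_{\sigma,\eta\Z}(x)-1|\le2\sum_{k\ge1}e^{-2\pi^2\sigma^2k^2/\eta^2}.
\end{equation}

\section{Polar Lattice Quantizer $\Lambda_Q$}

\subsection{Partition Channels and Information Sets}
Fix $\sigma>0$, which is denoted by $\tilde\sigma_\Delta$ in \cite{LLLB}. The $\Lambda_{\ell-1}/\Lambda_\ell$ partition channel is the BMSC
\[
W_\ell:\quad b\longmapsto(2^{\ell-1}\eta\,b+X)\bmod\Lambda_\ell,\qquad X\sim f_\sigma .
\]
For $0<\delta\le\frac12$, set
\begin{equation}\label{eq:info}
\cI_\ell=\big\{i\in[N]:Z(W_\ell^{(i)})<1-\delta\big\},\qquad R_\ell=|\cI_\ell|/N.
\end{equation}
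These sets are nested, as observed in \cite{LYLW}. Halving the output of $W_{\ell+1}$ and adding independent Gaussian noise of variance $\frac34\sigma^2$ modulo $\Lambda_\ell$ produces $W_\ell$. Doing so at all $N$ outputs turns $W_{\ell+1}^{(i)}$ into $W_\ell^{(i)}$, and processing the output cannot decrease $Z$.

We write $\Lambda_Q$ for the resulting lattice \eqref{eq:diag}. The parameters used in \cite{LLLB} are
\begin{equation}\label{eq:param}
\eta^{-2}=\Theta(N),\qquad 2^r\eta=\Theta(\sqrt N),\qquad\delta=2^{-N^\beta},
\end{equation}
with $0<\beta<\frac12$ fixed, so that $r=O(\log N)$. As in \cite{LLLB}, let
\begin{gather*}
\epsilon_a=C(\Lambda,\sigma^2),\qquad\epsilon_b=h(\sigma^2)-h(\Lambda',\sigma^2),\\
\epsilon_c=\sum_{\ell=1}^r\big(R_\ell-C(W_\ell)\big).
\end{gather*}
The first two quantities come from truncating the chain at its two ends, and they are negligible.

\begin{prop}\label{prop:ends}
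For all $\eta$ and $r$,
\[
\epsilon_a\le3\sum_{k\ge1}e^{-2\pi^2\sigma^2k^2/\eta^2},\qquad
\epsilon_b\le3\sum_{k\ge1}e^{-(2^r\eta k)^2/(8\sigma^2)}.
\]
Under \eqref{eq:param}, both bounds are $e^{-\Omega(N)}$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:ends}.
\end{IEEEproof}

\begin{rem}\label{rem:test}
In \cite{LLLB}, the Bhattacharyya parameters are introduced through a test channel with discrete Gaussian input, and are then evaluated on $W_\ell$, which gives \eqref{eq:info}. Our result does not depend on this identification. Appendix~\ref{app:test} shows that Theorem~\ref{thm:main} also holds for the sets defined directly from the test channel, provided they are nested, as Construction D requires.
\end{rem}

\subsection{Performance of The Polar Lattice Quantizer $\Lambda_Q$}
The first lemma says that Gaussian noise is almost uniform modulo $\Lambda_Q$ (cf.\ \cite{LYL}).

\begin{lem}\label{lem:flat}
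$C(\Lambda_Q,\sigma^2)\le N\epsilon_a+rN\sqrt{2\delta}$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:flat}.
\end{IEEEproof}

The second lemma turns uniformity into a bound on the second moment. It does not use the polar structure.

\begin{lem}\label{lem:moment}
Let $N\ge16$, and let $L\subset\R^N$ be a lattice containing $a\Z^N$ for some $a>0$. For every $\sigma>0$,
\[
D(L)\le\Big(1-\frac1{4\sqrt N}\Big)\sigma^2+2a^2\sqrt{C(L,\sigma^2)}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:moment}.
\end{IEEEproof}

Take $L=\Lambda_Q$ and $a=2^r\eta$. Under \eqref{eq:param} we have $a^2=O(N)$, while $C(\Lambda_Q,\sigma^2)$ decays faster than every power of $N$ by Lemma~\ref{lem:flat} and Prop.~\ref{prop:ends}. Hence, for all large $N$,
\begin{equation}\label{eq:D}
D(\Lambda_Q)\le\Big(1-\frac1{5\sqrt N}\Big)\sigma^2 .
\end{equation}

\begin{rem}
Inequality \eqref{eq:D} implies \cite[Lem.~5]{LLLB}, which has the factor $\frac N{N+2}$. That lemma is derived there from the bound $N^22^{-N^{\beta'}}$ on the variance of the distortion per dimension \cite[Thm.~3]{LLLB}. This variance bound is too optimistic. Up to a negligible TV distance, the distortion is an average of $N$ independent squares of nearly Gaussian variables, so its variance is at least of order $1/N$. Lemma~\ref{lem:moment} supplies the factor without a concentration estimate.
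\end{rem}

\section{The Quantization-goodness of Polar Lattices}
It remains to show that $V(\Lambda_Q)^{2/N}$ is not much smaller than $2\pi e\sigma^2$. The volume is given by the standard count of \cite{FTC}, which is also used in \cite[Lem.~6]{LLLB}.

\begin{lem}\label{lem:vol}
$V(\Lambda_Q)^{2/N}=2\pi e\sigma^2\cdot2^{2(\epsilon_a-\epsilon_b-\epsilon_c)}$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:vol}.
\end{IEEEproof}

The overhead $\epsilon_c$ is governed by the trade-off between the threshold and the gap to capacity of binary polar codes. This trade-off is known \cite{MHU,WD,WangThesis}. We need it near $Z=1$, and with a constant that does not depend on the channel, since the channels $W_\ell$ vary with $N$. We therefore derive it from \eqref{eq:mu}. Let
\[
\psi(\theta)=1-\log(1+2^{-\theta}).
\]

\begin{lem}\label{lem:rate}
Let $\mu$ be a scaling factor, and let $\theta,\rho>0$ satisfy $\rho\le1/\mu$ and $\rho<\psi(\theta)$. There is a constant $K$ such that, for all BMSCs $W$, all $N=2^m$ and all $0<\delta\le\frac12$,
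\[
\Pr(Z_m<1-\delta)\le C(W)+K\big(\log\tfrac1\delta\big)^\theta N^{-\rho}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

The main theorem follows on dividing \eqref{eq:D} by the expression in Lemma~\ref{lem:vol}. The details are in Appendix~\ref{app:main}.

\begin{ther}\label{thm:main}
Fix $\sigma>0$ and $0<\beta<\frac12$, and let $\Lambda_Q$ be the polar lattice defined by \eqref{eq:info} and \eqref{eq:param}. For all sufficiently large $N=2^m$,
\begin{equation}\label{eq:main}
G(\Lambda_Q)\le\Big(1-\frac1{5\sqrt N}\Big)\frac{2^{2(\epsilon_b+\epsilon_c)}}{2\pi e}
\le\frac N{N+2}\cdot\frac{2^{2(\epsilon_b+\epsilon_c)}}{2\pi e},
\end{equation}
and $\lim_{N\to\infty}G(\Lambda_Q)=\frac1{2\pi e}$. Moreover, for every scaling factor $\mu$,
\begin{equation}\label{eq:speed}
\log\big(2\pi e\,G(\Lambda_Q)\big)=O\Big(\frac{\log N}{N^{\nu}}\Big)
\end{equation}
holds in each of the following cases.
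\begin{itemize}
\item[(a)] $\nu=\frac{1-\gamma}\mu$, where $\frac1{1+\mu}<\gamma<1$ and
\[
\beta<\gamma\,h_2^{-1}\Big(\frac{\gamma(\mu+1)-1}{\gamma\mu}\Big).
\]
\item[(b)] $\nu=\frac1\mu-\beta$, where $\beta<\frac1\mu$.
\end{itemize}
\end{ther}

\begin{rem}
The last bound in \eqref{eq:main} is that of \cite[Thm.~4]{LLLB} without its extra factor $1+2^{-N^{\beta''}}/\sigma^2$. The rate in that theorem is displayed with the exponent $1/\mu$. As \cite[Rem.~6]{LLLB} explains, for the threshold $1-2^{-N^\beta}$ the factor $\mu$ must be replaced by $\mu/(1-\gamma)$, with $\beta$ and $\gamma$ related as in (a). Case (a) is thus the rate statement of \cite{LLLB}. We do not claim a single exponent for all $\beta<\frac12$.

Case (b) is stronger for small $\beta$. Its exponent tends to $1/\mu$ as $\beta\to0$, whereas the exponent in (a) stays below $1/(\mu+1)$. In particular, since some scaling factor is strictly below $4.714$, the rate is $O(\log N/N^{1/4.714})$ for every sufficiently small fixed $\beta$.
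\end{rem}

\begin{rem}
The exponent $1/\mu$ itself is attained if \eqref{eq:param} is changed. Take $\delta=N^{-8}$. Take $\eta^{-2}$ and $(2^r\eta)^2$ of order $\log N$, and large enough that Prop.~\ref{prop:ends} gives $\epsilon_a,\epsilon_b\le N^{-4}$. Then $r=O(\log\log N)$, and Lemmas~\ref{lem:flat}--\ref{lem:vol} still give \eqref{eq:D} and \eqref{eq:main}. Since $\psi(0.9)>\frac13$, Lemma~\ref{lem:rate} gives $\epsilon_c=O(r(\log N)^{0.9}N^{-1/\mu})$. For these polar lattices, \eqref{eq:speed} therefore holds with $\nu=1/\mu$.
\end{rem}

\section{Conclusion}
Freezing the almost useless subchannels makes Gaussian noise almost uniform modulo a polar lattice, and this bounds the second moment of the lattice. Polarization is needed only to count the frozen positions, that is, to estimate the volume. The same argument applies to any lattice for which the error term of Lemma~\ref{lem:moment} is small and $V(L)^{2/N}$ is close to $2\pi e\sigma^2$.

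\appendix

\subsection{Proof of Proposition \ref{prop:ends}}\label{app:ends}
\begin{IEEEproof}
We have $\epsilon_a\le\log\max_x\eta f_{\sigma,\Lambda}(x)$. The first bound follows from \eqref{eq:poisson}, since $\log(1+u)\le u\log e$ and $2\log e<3$.

For the second, we use $\ln(1+\sum_ku_k)\le(\sum_ku_k)^{1/2}\le\sum_k\sqrt{u_k}$ for $u_k\ge0$:
\begin{align*}
\epsilon_b&=\int_\R f_\sigma(x)\log\frac{f_{\sigma,\Lambda'}(x)}{f_\sigma(x)}\,dx\\
&\le\log e\sum_{\lambda\in\Lambda'\setminus\{0\}}\int_\R\sqrt{f_\sigma(x)f_\sigma(x-\lambda)}\,dx .
\end{align*}
The last integral equals $e^{-\lambda^2/(8\sigma^2)}$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:flat}}\label{app:flat}
\begin{IEEEproof}
Let $X\sim f_\sigma$ in $\R^N$, and change coordinates by writing $X=\eta SG_N$. In the new coordinates, $\Lambda_\ell^N$ becomes $2^\ell\Z^N$ and, by \eqref{eq:diag}, $\Lambda_Q$ becomes $\prod_i2^{k_i}\Z$. Let $T^i\in[0,1)$ be the fractional part of $S^i$, and let $B_\ell^i=\lfloor S^i/2^{\ell-1}\rfloor\bmod2$ be its binary digits. Then
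\[
S^i\bmod2^k=T^i+\sum_{\ell=1}^k2^{\ell-1}B_\ell^i .
\]
Thus $X\bmod\Lambda_Q$ is described by $T$ and the frozen digits $B_\ell^i$, $i\in\cF_\ell$. The uniform distribution modulo $\Lambda_Q$ corresponds to a uniform $T$ and independent fair digits.

Since $T$ describes $X\bmod\Lambda^N$, its divergence from uniform is $N\epsilon_a$. Apply the chain rule for divergence, first to $T$ and then to the frozen digits in lexicographic order of $(\ell,i)$. Conditioning also on the earlier unfrozen digits can only lower the entropies, so
\begin{equation}\label{eq:chain}
C(\Lambda_Q,\sigma^2)\le N\epsilon_a+\sum_{\ell=1}^r\sum_{i\in\cF_\ell}\big(1-H_\ell^i\big),
\end{equation}
where $H_\ell^i=H(B_\ell^i\mid T,B_{1:\ell-1},B_\ell^{1:i-1})$.

We claim that $1-H_\ell^i=C(W_\ell^{(i)})$. Let $U$ be uniform in $\{0,1\}^N$ and independent of $X$. Send $UG_N\bmod2$ through $N$ copies of $W_\ell$ with noise $X$. The output is
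\[
(X+2^{\ell-1}\eta\,UG_N)\bmod\Lambda_\ell^N ,
\]
where $UG_N$ may be computed over the integers because $2^\ell\eta\in\Lambda_\ell$. In the new coordinates the output is $(S+2^{\ell-1}U)\bmod2^\ell\Z^N$, that is, the triple $(T,B_{1:\ell-1},B_\ell\oplus U)$. Hence
\[
1-C(W_\ell^{(i)})=H(U^i\mid T,B_{1:\ell-1},B_\ell\oplus U,U^{1:i-1}).
\]
Given $B_\ell\oplus U$, each $U^j$ can be replaced by $B_\ell^j$. After this, $B_\ell\oplus U$ can be dropped, as it is independent of $X$. This proves the claim.

Finally, for $i\in\cF_\ell$, \eqref{eq:CZ} and \eqref{eq:info} give $C(W_\ell^{(i)})\le\sqrt{2\delta}$. The sum in \eqref{eq:chain} has at most $rN$ terms.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:moment}}\label{app:moment}
\begin{IEEEproof}
Let $q(x)=\frac1N\min_{\lambda\in L}\|x-\lambda\|^2$. This function is $L$-periodic, and its mean over $\R^N/L$ is $D(L)$. It satisfies $0\le q\le a^2/4$ and $q(x)\le\|x\|^2/N$.

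Let $\tau=\sqrt{C(L,\sigma^2)}$. Adding independent noise preserves the uniform distribution on $\R^N/L$ and does not increase TV distances. So $f_{s,L}$ is within TV distance $\tau$ of uniform for every $s\ge\sigma$, and
\begin{equation}\label{eq:close}
\Big|D(L)-\int_{\R^N}q\,f_s\Big|\le\frac{a^2\tau}4\qquad(s\ge\sigma).
\end{equation}
With $s=\sigma$ this gives $D(L)\le\sigma^2+a^2\tau/4$, which already suffices for quantization goodness and for \eqref{eq:speed}.

To gain the factor in front of $\sigma^2$, put $t=\frac1{2\sqrt N}\le\frac18$. For $j=0,1,2$, let $p_j$ be the centered Gaussian density with variance $\sigma^2/(1-jt)$ per dimension. The exponentials cancel in the ratio
\[
\frac{p_1^2}{p_0p_2}=\Big(1+\frac{t^2}{1-2t}\Big)^{N/2}\le e^{1/6}<\frac43 .
\]
Hence $3p_0+p_2\ge2\sqrt{3p_0p_2}\ge3p_1$, so that
\[
p=3p_0-3p_1+p_2
\]
is nonnegative. Its coefficients sum to $1$, and their absolute values sum to $7$. Applying \eqref{eq:close} to each $p_j$ gives $D(L)\le\int qp+\frac74a^2\tau$. Since $p\ge0$,
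\begin{align*}
\int qp&\le\frac1N\int\|x\|^2p(x)\,dx
=\sigma^2\Big(3-\frac3{1-t}+\frac1{1-2t}\Big)\\
&=\sigma^2\Big(1-\frac{t(1-4t)}{(1-t)(1-2t)}\Big)\le\sigma^2\Big(1-\frac t2\Big).
\end{align*}
This is the stated bound.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}
\begin{IEEEproof}
With uniform input, the output of $W_\ell$ has density $\frac12f_{\sigma,\Lambda_{\ell-1}}$ on $\R/\Lambda_\ell$. So $C(W_\ell)=1+h(\Lambda_{\ell-1},\sigma^2)-h(\Lambda_\ell,\sigma^2)$. By \eqref{eq:diag} and the identity $\sum_ik_i=\sum_\ell|\cF_\ell|$,
\begin{align*}
\tfrac1N\log V(\Lambda_Q)&=\log\eta+\sum_{\ell=1}^r(1-R_\ell)\\
&=\log\eta-h(\Lambda,\sigma^2)+h(\Lambda',\sigma^2)-\epsilon_c .
\end{align*}
The right-hand side equals $h(\sigma^2)+\epsilon_a-\epsilon_b-\epsilon_c$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:rate}}\label{app:rate}
\begin{IEEEproof}
Let $Y_m=1-Z_m^2$. By \eqref{eq:rec}, one of the two steps gives $Y_{m+1}\le Y_m^2$ and the other gives $Y_{m+1}\le2Y_m$. Since $\rho<\psi(\theta)$, we can fix $0<y_0\le\frac14$ so small that
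\[
\kappa=\frac12\Big[2^{-\theta}+\Big(1-\frac1{\log(1/y_0)}\Big)^{-\theta}\Big]<2^{-\rho}.
\]
Define $\phi(y)=(\log\frac1y)^{-\theta}$ for $0<y\le y_0$, and $\phi(y)=0$ otherwise. Note that $0\le\phi\le1$.

If $Y_m\le y_0$, one step at least doubles $\log\frac1{Y_m}$ and the other lowers it by at most $1$. The conditional mean of $\phi(Y_{m+1})$ is then at most $\kappa\,\phi(Y_m)$.

If $Y_m>y_0$, then $1-Z_m>y_0/2$. In addition, $\phi(Y_{m+1})\ne0$ forces $Z_{m+1}\ge\frac12$, and hence $Z_m\ge\frac14$ by \eqref{eq:rec}. In this case $\phi(Y_{m+1})\le\frac8{y_0}Z_m(1-Z_m)$.

Combining the two cases with \eqref{eq:mu}, we get
\[
\E[\phi(Y_{m+1})]\le\kappa\,\E[\phi(Y_m)]+\frac{8c}{y_0}2^{-\rho m}.
\]
As $\kappa<2^{-\rho}$, it follows that $\E[\phi(Y_m)]=O(2^{-\rho m})$, uniformly in $W$.

Finally, the indicator of the event $Z_m<1-\delta$ is at most
\[
\big(\log\tfrac1\delta\big)^\theta\phi(Y_m)+C_m+\frac2{y_0}Z_m(1-Z_m).
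\]
Indeed, $Y_m>\delta$ on this event. If $Y_m\le y_0$, the first term is at least $1$. If $Y_m>y_0$, the other two terms sum to at least $C_m+Z_m\ge1$. Taking expectations and using \eqref{eq:CZ} and \eqref{eq:mu} completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
The first inequality in \eqref{eq:main} follows from \eqref{eq:D}, Lemma~\ref{lem:vol} and $\epsilon_a\ge0$. The second holds for $N\ge100$. By Prop.~\ref{prop:ends} and by Lemma~\ref{lem:rate} applied to each $W_\ell$,
\[
0\le\log\big(2\pi e\,G(\Lambda_Q)\big)\le2(\epsilon_b+\epsilon_c)\le e^{-\Omega(N)}+2KrN^{\beta\theta-\rho}
\]
for every pair $(\theta,\rho)$ allowed in that lemma. As $r=O(\log N)$, it remains to find such a pair with $\rho-\beta\theta=\nu$.

In case (b), take $\theta=1$ and $\rho=1/\mu$. This is allowed because $\psi(1)=\log\frac43>\frac13$.

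In case (a), define $b\in(0,\frac12)$ by $1-h_2(b)=\frac{1-\gamma}{\gamma\mu}$, so that the hypothesis reads $\beta<\gamma b$. Let $\theta_b=\log\frac{1-b}b$. Then $\psi(\theta_b)-b\theta_b=1-h_2(b)$. Also $\psi(0)=0$ and $\psi'(\theta)=1/(1+2^\theta)\ge b$ on $[0,\theta_b]$. Take the largest $\theta\in(0,\theta_b]$ with $\psi(\theta)\le1/\mu$. In the decomposition
\[
\psi(\theta)-\gamma b\theta=(1-\gamma)\psi(\theta)+\gamma\big(\psi(\theta)-b\theta\big),
\]
both terms are nonnegative. The first equals $\nu$ if $\psi(\theta)=1/\mu$. Otherwise $\theta=\theta_b$, and the second equals $\nu$. Hence $\rho=\nu+\beta\theta$ satisfies $\rho<\psi(\theta)\le1/\mu$, as required.

Since $\gamma b\to\frac12$ as $\gamma\to1$, every $\beta<\frac12$ falls under case (a) for $\mu=4.714$ and some $\gamma<1$. Therefore $G(\Lambda_Q)\to\frac1{2\pi e}$.
\end{IEEEproof}

\subsection{Proof of Remark \ref{rem:test}}\label{app:test}
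\begin{IEEEproof}
The test channel of \cite{LLLB} has input $X\in\Lambda$ with probabilities $f_{\sigma_r}(x)/f_{\sigma_r,\Lambda}(0)$. Its output $Y'$ is $X$ plus Gaussian noise of variance $\Delta$. Here $\sigma_r,\Delta>0$ are fixed, $\sigma_s^2=\sigma_r^2+\Delta$, $\alpha=\sigma_r^2/\sigma_s^2$ and $\sigma^2=\alpha\Delta$. For $N$ uses, let $X_\ell$ be the vector of $\ell$-th binary digits of $X/\eta$, and let $U_\ell=X_\ell G_N\bmod2$. Let $Z'$ be the Bhattacharyya parameter of $U_\ell^i$ given $(U_\ell^{1:i-1},X_{1:\ell-1},Y')$. Thus $1-Z'=\int(\sqrt{P_0}-\sqrt{P_1})^2$, where $P_u$ is the joint density of $U_\ell^i=u$ and the conditioning variables.

Completing the square shows that $(X,\alpha Y')$ has density $w(v)f_\sigma(v-x)$ on $\Lambda^N\times\R^N$, where $w(v)=f_{\alpha\sigma_s}(v)/f_{\sigma_r,\Lambda}(0)^N$. The conditioning bits select a coset $A$ of a sublattice of $\Lambda^N$. The bit $U_\ell^i$ splits $A$ into two cosets $A_0,A_1$ of a further sublattice of index two. Put $F_{A_u}(v)=\sum_{x\in A_u}f_\sigma(v-x)$ and
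\[
\Phi(v)=\sum_A\Big(\sqrt{F_{A_0}(v)}-\sqrt{F_{A_1}(v)}\Big)^2 .
\]
Translations by $\Lambda^N$ permute the pairs $\{A_0,A_1\}$, so $\Phi$ is $\Lambda^N$-periodic. We have
\[
1-Z'=\int_{\R^N}w\,\Phi,\qquad1-Z(W_\ell^{(i)})=\int_{[0,\eta)^N}\Phi ,
\]
where the second formula is the same computation for a uniform input modulo $\Lambda_\ell^N$. By \eqref{eq:poisson}, $\sum_{\lambda\in\Lambda^N}w(v+\lambda)\to1$ uniformly in $v$. So for large $N$, the quantities $1-Z'$ and $1-Z(W_\ell^{(i)})$ agree within a factor of $2$, for all $\ell$ and $i$. The proof of Theorem~\ref{thm:main} then applies with $2\delta$ in Lemma~\ref{lem:flat} and $\delta/2$ in Lemma~\ref{lem:rate}.
\end{IEEEproof}

\end{document}
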